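# The Distortion of $\ell_p$ Bases

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem of choosing a basis for the column span of an $n\times k$ matrix so that the basis distorts $\ell_p$ norms as little as possible. Fix $2<p<\infty$ and let $\theta=1/2-1/p$. For $2k\le n=O(k)$ we show that the optimal worst-case distortion is $k^{4\theta/3}$ up to logarithmic factors, and that a simple randomized algorithm attains it. For arbitrary $n$ we prove that a basis with distortion $\tilde O(k^{2\theta/(1+\theta)})$ exists. This improves the exponent of the classical bound $k^{2\theta}$ for every such $p$, although it does not match our lower bound. For $1\le p\le2$ we prove that $(k^{1/p},3,p)$-well-conditioned bases exist, which establishes, up to the factor $3$, a claim whose original proof was found to be incorrect.

## 1 Introduction

Many algorithms for least squares problems begin by computing an orthonormal basis. Such a basis $B$ satisfies $|Bz|_2=|z|_2$, so a problem about vectors in its span can be solved on their coefficients. For $p\neq2$ a subspace usually has no basis that preserves the $\ell_p$ norm, and one has to settle for
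$$|z|_p/D\le |Bz|_p\le |z|_p\qquad\text{for all } z\in\mathbb R^k .$$

Chierichetti, Gollapudi, Kumar, Lattanzi, Panigrahy, and Woodruff [4] call such bases *almost isoperimetric* and construct them with $D=2k$. They use them to turn a bi-criteria $\ell_p$ low-rank approximation into one of the desired rank: approximating $BZ$ inside the span of $B$ is the same, up to the factor $D$, as approximating the much smaller matrix $Z$.

In this work we ask how small $D$ can be. The same quantity is the least distortion of an $\ell_p$ subspace embedding with exactly $k$ rows. It is also the Banach–Mazur distance from the subspace to $\ell_p^k$.

Let $2<p<\infty$ and $\theta=1/2-1/p$. By a theorem of Lewis [13], every $k$-dimensional subspace of $\ell_p$ is within distance $k^\theta$ of Euclidean space. Passing through Euclidean space therefore gives $D\le k^{2\theta}$. Nearly Euclidean subspaces need $D=\Omega(k^\theta)$. We show that neither exponent is the right one.

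### 1.1 Our Contributions

We prove three results for each fixed $2<p<\infty$.

First, every $n\times k$ matrix of full column rank has a basis with distortion $O(k^{2\theta/(1+\theta)}\log^{5/2}k)$, regardless of $n$ (Theorem 6). This result is existential. It starts from a basis of maximum volume and repairs the few directions in which that basis fails.

Second, for $n\le k^{3/2}$ we give a randomized algorithm with distortion $O(\frac nk\,k^{4\theta/3}\sqrt{\log k})$ (Theorem 10). It applies a sparse Gaussian sketch with exactly $k$ rows and then raises the small singular values of the result.

Third, for a $2k\times k$ Gaussian matrix, with high probability every basis has distortion $\Omega(k^{4\theta/3}/\log^{2/3}k)$ (Theorem 14). Hence $4\theta/3$ is the exact worst-case exponent when $2k\le n\le k^{1+o(1)}$.

For unrestricted $n$ we do not determine the exponent. The table shows how the range narrows.

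| $p$ | Euclidean lower bound | Theorem 14 | Theorem 6 | Lewis upper bound |
|---|---|---|---|---|
| $3$ | $1/6$ | $2/9$ | $2/7$ | $1/3$ |
| $4$ | $1/4$ | $1/3$ | $2/5$ | $1/2$ |
| $6$ | $1/3$ | $4/9$ | $1/2$ | $2/3$ |

Finally, we consider the well-conditioned bases of Dasgupta et al. [5], from whose construction the bases of [4] are derived. We show that $(k^{1/p},3,p)$-well-conditioned bases exist for all $1\le p\le 2$ (Theorem 15). This result is also existential.

### 1.2 Related Work

For $p=\infty$ our question is the problem of the Banach–Mazur distance to the cube. After work of Bourgain and Szarek [3] and Szarek and Talagrand [20], Giannopoulos [11] proved the upper bound $O(k^{5/6})$. Friedland, Naor, and Youssef [9] recently improved it to $O(k^{2/3})$. Lower bounds based on the random polytopes of Gluskin [12] were obtained by Szarek [19], Tikhomirov [21], and Friedland [7, 8], among others. We claim nothing new for $p=\infty$.

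For finite $p$, the best general upper bound we know of is $\min\{k^{2\theta},O(k^{2/3+1/p})\}$, from [13] and [9]. Theorem 6 has a smaller exponent for every $2<p<\infty$. The lower bounds for the cube can be transferred to finite $p$ by comparing norms, but they then exceed $k^\theta$ only when $p$ is large.

Meng and Mahoney [15] asserted that $(k^{1/p},1,p)$-well-conditioned bases exist for $1\le p<2$. Wang and Woodruff [22] found an error in the argument. Woodruff and Yasuda [23] recovered the applications by using spanning sets with more than $k$ vectors. Theorem 15 shows that a basis suffices.

For progress on $\ell_p$ low-rank approximation itself, see [1, 2, 14, 23]. We do not improve those approximation ratios.

Several of our ideas have precedents.

- Maximum determinant arguments go back to Auerbach and are the main tool of [4]. Balancing extremal vectors against a Euclidean part is the scheme of [3, 11, 20].
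- Our analysis of the sketch uses the induction on scales familiar from local laws for random matrices [6], and distances to spans as in [18].
- Our lower bound follows the method of [12, 19, 21]. As in [8], it reduces the problem to the Euclidean lengths of a dual basis. Its rounding step is an adaptive form of Maurey's empirical method [16].

## 2 Background

For a matrix $M$ we write $M_i$ for the $i$th column and $|M|_p$ for the entrywise $\ell_p$ norm. The input $A\in\mathbb R^{n\times k}$ always has full column rank, and $k\ge2$. A *basis of $A$* is a matrix $B\in\mathbb R^{n\times k}$ with $\operatorname{span}B=\operatorname{span}A$.

**Definition 1 (Distortion).** The *distortion* of $B$ is the ratio between the maximum and the minimum of $|Bz|_p$ over $|z|_p=1$.

Let $q$ be given by $1/p+1/q=1$. In Sections 3–5 we fix $2<p<\infty$ and put $\theta=1/2-1/p=1/q-1/2$. The letters $C,c$ denote positive constants that may depend on $p$ and may change from line to line. Hölder's inequality gives
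$$\sum_i w_i^{2\theta}x_i^2\le |w|_1^{2\theta}\,|x|_p^2\qquad\text{for } w\ge0. \tag{1}$$
In particular, $|x|_2\le m^\theta|x|_p$ for $x\in\mathbb R^m$.

For a symmetric matrix $\Sigma$, let $e_j(\Sigma)$ be the $j$th elementary symmetric polynomial of its eigenvalues. We will use the following standard facts.

**Lemma 2.**

(a) (Auerbach) $A$ has a basis $B$ with $|B_i|_p=1$ for all $i$ and $|z|_\infty\le|Bz|_p$ for all $z$.

(b) (Kashin; see [17]) With probability $1-o(1)$, every $x$ in a uniformly random $k$-dimensional subspace of $\mathbb R^{2k}$ satisfies $|x|_1\ge c\sqrt k\,|x|_2$.

(c) ([10]) The function $\log e_k$ is concave on positive definite matrices.

(d) If $G$ is a standard Gaussian $k\times(k+s)$ matrix, then $\det(GG^T)$ is distributed as a product of independent variables $\chi^2_{s+1},\dots,\chi^2_{s+k}$.

## 3 A basis with distortion $\tilde O(k^{2\theta/(1+\theta)})$ for every matrix

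In this section we first choose a basis by maximizing a determinant. We then cover the directions in which it fails by a few quadratic forms, and finally absorb these forms into the basis. Let
$$\tau=k^{1/(1+\theta)},\qquad L=(6k/\tau)^{1-\theta}.$$
Since $(k/\tau)^{1-\theta}=(\tau^2/k)^\theta$, we have
$$L\ge(\tau^2/k)^\theta,\qquad Lk^\theta\le 6k^{2\theta/(1+\theta)}. \tag{2}$$

### 3.1 A basis of maximum volume

Among all $G\in\mathbb R^{k\times k}$ with $|Gz|_p\le|Az|_p$ for all $z$, let $G_0$ maximize $|\det G|$. This set is compact and contains an invertible matrix, so $G_0$ exists and is invertible. Put $U=AG_0^{-1}$. Then $|z|_p\le|Uz|_p$ for all $z$. Moreover,
$$|Gz|_p\le|Uz|_p\ \text{ for all } z\quad\Longrightarrow\quad|\det G|\le1. \tag{3}$$

**Lemma 3.** Let $R\ge1$, and let $Y\in\mathbb R^{s\times k}$ satisfy $|Yz|_p^p\le R\,|Uz|_p^p$ for all $z$. Then
$$\det(I+Y^TY/L^2)\le 2^s\exp(\tau\sqrt R).$$

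*Proof.* Let $X$ consist of $j$ rows of $R^{-1/p}Y$, where $1\le j\le k$. Let $W$ be obtained by stacking $aI$ on top of $bX$, where $a^p=k/(k+j)$ and $b^p=j/(k+j)$. Then $|Wz|_p\le|Uz|_p$, so by (3) every $k\times k$ minor of $W$ is at most $1$ in absolute value. The Cauchy–Binet formula gives
$$a^{2k}(j/k)^{2j/p}\det(XX^T)\le\det(W^TW)\le\binom{k+j}{j}\le(2ek/j)^j .$$
Since $a^{-2k}\le e^{2j/p}$ and $1+2/p=2-2\theta$, we obtain $\det(XX^T)\le(6k/j)^{(2-2\theta)j}$.

As $2/p\le1-\theta$, each $j\times j$ principal minor of $YY^T/L^2$ is therefore at most
$$R^{2j/p}(\tau/j)^{(2-2\theta)j}\le(\tau\sqrt R/j)^{(2-2\theta)j}\le\exp(\tau\sqrt R).$$
The last step uses $(x/j)^j\le e^{x/e}$. Minors of order greater than $k$ vanish. The determinant in the statement is the sum of the $2^s$ principal minors of $YY^T/L^2$. ∎

### 3.2 Covering the remaining directions

**Definition 4 (Cheap form).** A positive semidefinite $k\times k$ matrix $M$ is *cheap* if there is a real $s>0$ such that $\operatorname{rank}M\le s$ and
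$$z^TMz\le16(k/s)^{2\theta}|Uz|_p^2\qquad\text{for all } z.$$

For a weight vector $h\in\mathbb R^n_{\ge0}$, define
$$\mathcal A(h)=\{y:\ |y|_q\le1,\ |y_i|^q\le h_i\text{ for all }i\},\qquad N_h(z)=\max_{y\in\mathcal A(h)}y^TUz,$$
and let $Q_h(z)=\sum_ih_i^{2\theta}(Uz)_i^2$. Every $y\in\mathcal A(h)$ has $|y_i|\le|y_i|^{q/2}h_i^\theta$. Hence the Cauchy–Schwarz inequality and (1) give
$$N_h(z)^2\le Q_h(z)\le|h|_1^{2\theta}|Uz|_p^2. \tag{4}$$

The following procedure halves the total weight at the price of one cheap form. We use it only to prove existence.

> **Algorithm 1: Halving the weights.**
> **Input:** a nonzero $h\in\mathbb R^n_{\ge 0}$.
> 1. Set $R=\max\{1,(8\tau/|h|_1)^2\}$ and $h'=h/4$. Let $Y$ have no rows.
> 2. Look for $y\in\mathcal A(h)$ such that $|y_i|^q>h'_i$ on the support of $y$, and such that $v=U^Ty$ satisfies $v^T(L^2I+Y^TY)^{-1}v>7$.
> 3. If there is none, output $h'$ and $Y$.
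> 4. Otherwise append the row $v^T$ to $Y$, add $|y_i|^q/R$ to each $h'_i$, and go to Step 2.

**Lemma 5.** Algorithm 1 terminates with $|h'|_1\le|h|_1/2$. Moreover, there is a cheap $M$ such that for all $z$,
$$N_h(z)\le N_{h'}(z)+3L\big(|z|_2^2+z^TMz\big)^{1/2}.$$

*Proof.* Whenever a coordinate $i$ lies in the support of the chosen $y$, we have $h'_i<h_i$ before the update, and $h'_i$ grows by a factor of at least $1+1/R$. Since $(1+1/R)^{2R}\ge4$, this happens at most $2R+1\le3R$ times for each $i$. Applying Hölder's inequality on the support of each chosen $y$ shows that $|Yz|_p^p\le3R\,|Uz|_p^p$.

Each new row multiplies $\det(I+Y^TY/L^2)$ by more than $8$. After $s$ rows, Lemma 3 gives $8^s\le2^s\exp(\tau\sqrt{3R})$, and so $s\le2\tau\sqrt R$. Thus the algorithm terminates, and
$$|h'|_1\le|h|_1/4+2\tau/\sqrt R\le|h|_1/2 .$$

Take any $y\in\mathcal A(h)$. Write $y=y'+y''$, where $y'$ keeps the coordinates with $|y_i|^q\le h'_i$. Then $y'\in\mathcal A(h')$. The stopping condition shows that $v=U^Ty''$ satisfies
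$$(v^Tz)^2\le7\big(L^2|z|_2^2+|Yz|_2^2\big)\qquad\text{for all } z. \tag{5}$$
It suffices to find a cheap $M$, not depending on $y$, with $(v^Tz)^2\le8L^2(|z|_2^2+z^TMz)$.

**Case $R=1$.** Take $M=Y^TY/L^2$, which has rank at most $2\tau$. By (1) and (2),
$$z^TMz\le3(2\tau)^{2\theta}L^{-2}|Uz|_p^2\le12\Big(\frac{k}{2\tau}\Big)^{2\theta}|Uz|_p^2 .$$

**Case $R>1$.** Now $Y$ has at most $s=16\tau^2/|h|_1$ rows. Let $P$ be the positive semidefinite matrix defined by
$$z^TPz=\min_{z_1+z_2=z}\big\{Q_h(z_1)+L^2|z_2|_2^2+|Yz_2|_2^2\big\}.$$
Since $y''\in\mathcal A(h)$, we can apply (4) to $z_1$ and (5) to $z_2$. This gives $(v^Tz)^2\le8z^TPz$.

As $P\preceq L^2I+Y^TY$, at most $s$ eigenvalues of $P$ exceed $L^2$. Let $L^2M$ be the part of the spectral decomposition of $P$ that belongs to these eigenvalues. Then $\operatorname{rank}M\le s$ and $P\preceq L^2(I+M)$. Finally, by (4) and (2),
$$z^TMz\le L^{-2}Q_h(z)\le(|h|_1k/\tau^2)^{2\theta}|Uz|_p^2=(16k/s)^{2\theta}|Uz|_p^2 .$$
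Since $2\theta<1$, the matrix $M$ is cheap. ∎

### 3.3 Absorbing the forms into the basis

**Theorem 6.** Let $2<p<\infty$. Every $A\in\mathbb R^{n\times k}$ of full column rank has a basis with distortion at most $C(p\log k)^{5/2}k^{2\theta/(1+\theta)}$, where $C$ is an absolute constant.

*Proof.* Start with $h_i=\max_{z\ne0}|(Uz)_i|^p/|Uz|_p^p$. The norming vector of any $Uz$ lies in $\mathcal A(h)$, so $N_h(z)=|Uz|_p$. For an Auerbach basis $B$ we have $h_i\le k^{p-1}\sum_j|B_{ij}|^p$, so $|h|_1\le k^p$.

Apply Lemma 5 a total of $J-1$ times, where $J=\lceil p\log_2k\rceil+1$. The final weight vector has sum at most $1$, and by (4) its form $Q_h$ is cheap with $s=k$. We obtain cheap matrices $M^{(1)},\dots,M^{(J)}$, with parameters $s_1,\dots,s_J$, such that
$$|Uz|_p\le3LJ\,|Tz|_2,\qquad\text{where } T=(I+M)^{1/2},\quad M=\sum_jM^{(j)}. \tag{6}$$

Let $G^{(j)}=(I+T)^{-1}(M^{(j)})^{1/2}$. Then
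$$T-I=(I+T)^{-1}M=\sum_jG^{(j)}(M^{(j)})^{1/2}.$$
Each $G^{(j)}$ has spectral norm at most $1$, because $M^{(j)}\preceq M\preceq(I+T)^2$. It also has rank at most $s_j$. Hence the squared lengths $r_{ij}$ of its rows satisfy $\sum_ir_{ij}\le s_j$.

Put $w_i=1+\sum_jkr_{ij}/s_j$ and $\Omega=\operatorname{diag}(w_i^{-\theta})$. Then $|w|_1\le(J+1)k$. Since $(p-2)/2=\theta p$, every Euclidean unit vector $u$ satisfies
$$|\Omega G^{(j)}u|_p^p\le\max_i\,(r_{ij}/w_i)^{\theta p}\cdot|G^{(j)}u|_2^2\le(s_j/k)^{\theta p}.$$
It follows that
$$|\Omega Tz|_p\le|z|_p+\sum_j(s_j/k)^\theta(z^TM^{(j)}z)^{1/2}\le(1+4J)\,|Uz|_p .$$
In the other direction, (6) and (1) give
$$|Uz|_p\le3LJ\,((J+1)k)^\theta\,|\Omega Tz|_p .$$
By (2), the basis $U(\Omega T)^{-1}$ has the claimed distortion. ∎

## 4 An $\tilde O(k^{4\theta/3})$-distortion algorithm for $n=O(k)$

In this section we show that a random sketch does better when $n$ is not much larger than $k$. A square sketch has small singular values. However, the corresponding singular vectors are so well spread that these values can be raised at little cost in the $\ell_p$ norm.

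We assume that $k$ is large and that $\rho=n/k\le\sqrt k$. Let $\eta$ be the largest power of $1/2$ that is at most $k^{-2\theta/3}$, and set
$$\Lambda=256,\qquad d=10\Lambda^2\log k,\qquad r_0=\lceil k^{2/(3p)}\rceil .$$

> **Algorithm 2: Sketching and raising the small singular values.**
> **Input:** $A\in\mathbb R^{n\times k}$.
> 1. Compute an orthonormal basis $V$ of $A$.
> 2. Draw $S\in\mathbb R^{k\times n}$ with independent entries, each distributed as $N(0,1/d)$ with probability $d/k$ and equal to zero otherwise.
> 3. Compute a singular value decomposition $O_1\Sigma O_2^T$ of $F=SV$.
> 4. Output $B=VO_2(\Sigma^2+\eta^2I)^{-1/2}O_1^T$.

A Chernoff bound shows that the following event $\mathcal G$ has probability $1-o(1)$: every row and every column of $S$ has at most $4\rho d$ nonzero entries and $\ell_1$ norm at most $4\rho\sqrt d$. On $\mathcal G$, Schur's test bounds the operator norms of $S$ on $\ell_2$ and on $\ell_p$ by $4\rho\sqrt d$.

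### 4.1 The singular vectors are spread out

For each *scale* $t\in\{1,\frac12,\dots,\eta\}$, define
$$H_t=t^2(FF^T+t^2I)^{-1},\qquad H'_t=t^2V(F^TF+t^2I)^{-1}V^T .$$
These matrices have the same trace, and both increase with $t$. Their square roots map the Euclidean unit ball onto the ellipsoids
$$\mathcal E_t=\{z\in\mathbb R^k:|F^Tz|_2^2+t^2|z|_2^2\le t^2\},\qquad
\mathcal E'_t=\{x\in\operatorname{span}A:|Sx|_2^2+t^2|x|_2^2\le t^2\}.$$

**Lemma 7.** With probability $1-o(1)$, we have $\operatorname{tr}H_t\ge tk/4$ at every scale.

*Proof.* The rows $f_i$ of $F$ are i.i.d. with $\mathbb Ef_if_i^T=I/k$. Let $Z=t^2I+\sum_{j\ne1}f_jf_j^T$. Then $(H_t)_{11}=1/(1+f_1^TZ^{-1}f_1)$, and eigenvalue interlacing gives
$$\operatorname{tr}H_t\le t^2\operatorname{tr}Z^{-1}\le\operatorname{tr}H_t+1 .$$
By Jensen's inequality, $a=\mathbb E\operatorname{tr}H_t/k$ satisfies $a(t^2+a+1/k)\ge t^2$. As $2/k\le t\le1$, this forces $a\ge t/2$.

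Changing one row changes $\operatorname{tr}H_t$ by at most $1$. McDiarmid's inequality therefore bounds the failure probability at scale $t$ by $\exp(-t^2k/8)$. There are $O(\log k)$ scales, and each has $t\ge k^{-1/3}/2$. ∎

**Lemma 8.** Let $0\preceq K\preceq I$ have all diagonal entries at most $1/\lambda$. Let $T$ contain each index independently with probability $\pi$. Then for every $m$,
$$\mathbb E\big[\det(I+\lambda K_{TT})^{-1/2}\,\mathbf 1_{|T|\le m}\big]\le\exp\big(-\pi\lambda(\operatorname{tr}K-m)/4\big).$$

*Proof.* Write $K$ as the Gram matrix of vectors $u_j$. Let $s_j$ be the squared distance from $u_j$ to the span of $\{u_l:l\in T,\ l<j\}$. The matrix $I+\lambda K$ is the Gram matrix of the vectors $(\sqrt\lambda u_j,\delta_j)$, where $\delta_j$ are the standard basis vectors. Hence
$$\det(I+\lambda K_{TT})\ge\prod_{j\in T}(1+\lambda s_j).$$
Since $\sum_ju_ju_j^T\preceq I$, we also have $\sum_js_j\ge\operatorname{tr}K-|T|$.

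Reveal the indices in order. The value $s_j$ is determined before index $j$ is revealed, and $(1+x)^{-1/2}\le1-x/4$ for $x\in[0,1]$. Therefore
$$\mathbb E\Big[\prod_{j\in T}(1+\lambda s_j)^{-1/2}\cdot\exp\Big(\frac{\pi\lambda}4\sum_js_j\Big)\Big]\le1 ,$$
and the claim follows. ∎

**Lemma 9.** With probability $1-o(1)$, the following holds at every scale $t$ and for every integer $1\le r\le r_0$. No vector of $\mathcal E_t$ or $\mathcal E'_t$ has $r$ coordinates whose squares are all at least $\Lambda t/r$.

*Proof.* We treat the two ellipsoids together. Let $(\bar S,E_1,E_2)$ be either $(S,\operatorname{span}A,\mathbb R^k)$ or $(S^T,\mathbb R^k,\operatorname{span}A)$, and let $P$ be the orthogonal projection onto $E_2$. The ellipsoid under consideration is
$$\{x\in E_1:|P\bar Sx|_2^2+t^2|x|_2^2\le t^2\}.$$

For a set $J$ of coordinates, let $E_J$ consist of the vectors of $E_1$ that vanish on $J$. Define $K_J$ by
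$$w^TK_Jw=\min_{x'\in E_J}\big\{|P(w+\bar Sx')|_2^2+t^2|x'|_2^2\big\}.$$
Then $K_\emptyset\preceq K_J\preceq I$, and $K_J$ does not depend on the columns of $\bar S$ in $J$. The matrix $K_\emptyset$ equals $H_t$ in the first case and $H'_t$ in the second.

Call $K_J$ *regular* if there is a matrix $0\preceq K\preceq K_J$ whose trace is at least $tk/4$ and whose diagonal entries are at most $2\Lambda t$. If $K_\emptyset$ is regular, then so is every $K_J$.

*One vector.* Fix $J$ of size $r\le r_0$ and a vector $x$ with $x_i^2\ge\Lambda t/r$ on $J$. Put $w=\bar Sx$. We claim that
$$\Pr\big[\mathcal G,\ K_J\text{ is regular},\ w^TK_Jw\le4t^2\big]\le\exp(-rd/\Lambda^2). \tag{7}$$

Condition on the columns outside $J$. Assume that $K_J$ is regular, and fix a witness $K$. Let $T$ be the union of the supports of the columns in $J$. It contains each index independently with probability $\pi=1-(1-d/k)^r\ge rd/(2k)$. On $\mathcal G$ we have $|T|\le4\rho dr\le tk/8$, because $\rho\le\sqrt k$ and $\eta k/r_0\ge k^{2/3}/4$.

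Given the supports, $w$ is Gaussian with diagonal covariance, and its variances on $T$ are at least $\sigma^2=\Lambda t/(rd)$. A nonzero mean or a larger covariance can only decrease the Laplace transform of a positive semidefinite Gaussian quadratic form. With $\lambda=1/(2\Lambda t)$, we therefore have
$$\mathbb E\Big[\exp\Big(-\frac{\lambda}{2\sigma^2}w^TKw\Big)\ \Big|\ \text{supports}\Big]\le\det(I+\lambda K_{TT})^{-1/2}.$$
By Markov's inequality and Lemma 8, the probability in (7) is at most
$$\exp\Big(\frac{2\lambda t^2}{\sigma^2}-\frac{\pi\lambda tk}{32}\Big)\le\exp\Big(\frac{rd}{\Lambda^2}-\frac{rd}{128\Lambda}\Big)=\exp\Big(-\frac{rd}{\Lambda^2}\Big).$$

*All vectors.* Let $\mathcal X_J$ be the set of $x\in E_1$ that are orthogonal to $E_J$, have $|x|_2\le1$, and satisfy $x_i^2\ge\Lambda t/r$ on $J$. This set lies in a space of dimension at most $r$, so it contains a $k^{-2}$-net of itself with at most $(3k^2)^r$ points. The bound in (7) equals $k^{-10r}$. Hence, with probability $1-o(1)$, the event in (7) occurs for no scale, no set $J$, and no net point. Assume this, together with $\mathcal G$ and the conclusion of Lemma 7.

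Suppose that $K_\emptyset$ is regular and that some $x$ in the ellipsoid has $x_i^2\ge\Lambda t/r$ on $J$. The component $x^0$ of $x$ orthogonal to $E_J$ lies in $\mathcal X_J$. Taking $x'=x-x^0$ in the definition of $K_J$ gives $|K_J^{1/2}\bar Sx^0|_2\le t$. The nearest net point $\hat x$ then satisfies $|K_J^{1/2}\bar S\hat x|_2\le2t$, which is a contradiction. So the lemma holds at scale $t$ whenever $H_t$ and $H'_t$ are regular.

*All scales.* The trace condition holds by Lemma 7. The diagonal condition is trivial for $t=1$. If the lemma holds at scale $2t$, then its case $r=1$ says that the diagonal entries of $H_{2t}$ and $H'_{2t}$ are at most $2\Lambda t$. The same is then true of $H_t\preceq H_{2t}$ and $H'_t\preceq H'_{2t}$. The lemma follows by induction. ∎

### 4.2 Bounding the distortion

**Theorem 10.** Fix $2<p<\infty$ and let $n\le k^{3/2}$. With probability $1-o(1)$ as $k\to\infty$, Algorithm 2 outputs a basis of $A$ with distortion $O(\frac nk\,k^{4\theta/3}\sqrt{\log k})$. It uses $O(nk^2)$ real arithmetic operations and one $k\times k$ singular value decomposition.

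*Proof.* Let $u$ belong to $\mathcal E_\eta$ or $\mathcal E'_\eta$. Then $|u|_2\le1$. Sorting its coordinates and applying Lemma 9 gives
$$|u|_p^p\le\sum_{r\le r_0}(\Lambda\eta/r)^{p/2}+(\Lambda\eta/r_0)^{(p-2)/2}\le C\eta^{p/2},$$
because $p>2$ and $r_0^{(p-2)/2}\ge k^{2\theta/3}\ge1/(2\eta)$. Thus $|u|_p\le C\sqrt\eta$.

Let $x=Bz$. Then $x\in\eta^{-1}|z|_2\,\mathcal E'_\eta$, and so
$$|x|_p\le C\eta^{-1/2}k^\theta|z|_p\le Ck^{4\theta/3}|z|_p .$$
Conversely,
$$z=Sx+O_1\big((\Sigma^2+\eta^2I)^{1/2}-\Sigma\big)O_2^TV^Tx .$$
Since $0\le\sqrt{\sigma^2+\eta^2}-\sigma\le\eta^2/\sqrt{\sigma^2+\eta^2}$ for $\sigma\ge0$, the second term lies in $\eta|x|_2\,\mathcal E_\eta$. Hence
$$|z|_p\le\big(4\rho\sqrt d+C\eta^{3/2}n^\theta\big)|x|_p\le C\rho\sqrt{\log k}\,|x|_p .$$
Multiplying the two bounds completes the proof. ∎

## 5 A matching lower bound

In this section $n=2k$, the matrix $\Gamma\in\mathbb R^{k\times n}$ is standard Gaussian, and $A=\Gamma^T$. We again assume that $k$ is large.

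A basis with small distortion yields a matrix $W$ for which $\Gamma W$ has a small inverse. Adding a small regularizer then barely changes the determinant of $\Gamma WW^T\Gamma^T$. We first show that this cannot happen when $W$ is sparse, and then that every $W$ can be made sparse.

Let
$$\eta=(Kk^{-2\theta}\log^4k)^{1/3},\qquad\kappa=\eta^2,$$
where $K\ge1$ is a large constant. For large $k$ we have $1/k\le\kappa\le1/100$. Given $W\in\mathbb R^{n\times k}$ and a diagonal matrix $\Delta\succeq\kappa I$, define
$$\Sigma_0(W)=WW^T+\Delta,\qquad\Sigma_1(W)=\Sigma_0(W)+\kappa I,\qquad\Sigma_2(W)=\Sigma_1(W)+\Delta,$$
and for $a=0,1,2$,
$$\Phi_a(W)=\log\det\big(\Gamma\Sigma_a(W)\Gamma^T\big),\qquad\varphi_a(W)=\log\big(k!\,e_k(\Sigma_a(W))\big).$$

### 5.1 Sparse matrices

**Lemma 11.** There is a constant $c_1>0$ such that the following holds with probability $1-o(1)$. Let $r$ be any integer with $k^{0.6}\le r\le k/2$. Let $\Sigma=WW^T+\Delta'$, where $W$ has at most $c_1r^2$ nonzero entries, $|W|_2\le k$, and $\Delta'$ is diagonal with entries in $[1/k,k]$. Then
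$$\big|\log\det(\Gamma\Sigma\Gamma^T)-\log(k!\,e_k(\Sigma))\big|\le Cr\log k .$$

*Proof.* First fix $\Sigma$. By rotation invariance we may assume that it is diagonal, with entries $\lambda_j\in[1/k,2k^2]$. Write $\lambda_S=\prod_{j\in S}\lambda_j$, and let $\Gamma_S$ consist of the columns of $\Gamma$ in $S$. Then
$$Z:=\det(\Gamma\Sigma\Gamma^T)=\sum_{|S|=k}\lambda_S\det(\Gamma_S)^2 .$$

We have $\mathbb E(\chi^2_m)^r\le(m+2r)^r$. Lemma 2(d) and Minkowski's inequality give $(\mathbb EZ^r)^{1/r}\le n^{2r}k!\,e_k(\Sigma)$. Thus $Z\le k^rn^{2r}k!\,e_k(\Sigma)$, except with probability $k^{-r^2}$.

For the lower tail, consider
$$Z'=\sum_{|T|=k+2r}\lambda_T\det(\Gamma_T\Gamma_T^T).$$
By the Cauchy–Binet formula, $Z'\le(2k^2n)^{2r}Z$. For $m>2r$ we have $\mathbb E(\chi_m^2)^{-r}\le(m-2r)^{-r}$. Lemma 2(d) and the convexity of $x^{-r}$ therefore give
$$\mathbb E\big(Z'/e_{k+2r}(\Sigma)\big)^{-r}\le(k!)^{-r}.$$
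Thus $Z'\ge k^{-r}k!\,e_{k+2r}(\Sigma)$, except with probability $k^{-r^2}$. Since $e_{k+2r}(\Sigma)\ge(kn)^{-2r}e_k(\Sigma)$, the claimed bound holds for this $\Sigma$ with probability at least $1-2k^{-r^2}$.

Now round the entries of $W$ and $\Delta'$ toward zero to multiples of $k^{-10}$. The resulting matrix lies between $(1-k^{-6})\Sigma$ and $(1+k^{-6})\Sigma$, so both logarithms change by $o(1)$. There are at most $k^{C(c_1r^2+n)}$ rounded pairs, which is at most $k^{r^2/2}$ when $c_1$ is small. A union bound over these pairs and over $r$ completes the proof. ∎

**Lemma 12.** If $|W|_2^2\le20k$ and $\operatorname{tr}\Delta\le3\kappa k$, then
$$\varphi_1(W)-\varphi_0(W)\ge\max\Big\{\frac{\varphi_2(W)-\varphi_1(W)}3,\ \frac{k\eta}{50}\Big\}.$$

*Proof.* Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $\Sigma_1(W)$. Write $e_m$ for their elementary symmetric polynomials, and $e_m^{(j)}$ for the same polynomials with $\lambda_j$ omitted. Put $\zeta=e_k/e_{k-1}$.

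The gradient of $\log e_k$ at $\Sigma_1(W)$ has eigenvalues $e_{k-1}^{(j)}/e_k\le1/\zeta$. Its trace is $(n-k+1)/\zeta$. By Lemma 2(c),
$$\varphi_1-\varphi_0\ge\kappa k/\zeta,\qquad\varphi_2-\varphi_1\le3\kappa k/\zeta .$$
It remains to show that $\zeta\le50\eta$.

Newton's inequalities and the identity $e_m=e^{(j)}_m+\lambda_je^{(j)}_{m-1}$ give $\zeta\le e_{k-1}^{(j)}/e_{k-2}^{(j)}$. Hence
$$k-1=\sum_j\frac{\lambda_je_{k-2}^{(j)}}{e_{k-1}}\le\sum_j\frac{\lambda_j}{\zeta+\lambda_j}.$$
The $k$ largest eigenvalues have mean at most $25$. Since $\operatorname{rank}W\le k$, the others sum to at most $\operatorname{tr}(\Delta+\kappa I)\le5\kappa k$. By concavity of $\lambda\mapsto\lambda/(\zeta+\lambda)$,
$$\frac{\zeta}{\zeta+25}\le\frac1k+\frac{5\kappa}{\zeta}.$$
If $\zeta>50\eta$, the left side is at least $\eta$ and the right side is at most $\eta/5$. This is impossible. ∎

### 5.2 Reducing to sparse matrices

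Let $W^0\in\mathbb R^{n\times k}$ have columns with $|W^0_i|_q\le1$. Then $|W^0_i|_2\le1$ and $|W^0_i|_1\le\beta:=n^{1/p}$. Let $s_1,\dots,s_k>0$ satisfy $\sum_is_i^2=k$. Define
$$W=W^0\operatorname{diag}(s_i),\qquad\Delta_{jj}=\kappa\Big(1+\frac1\beta\sum_i|W^0_{ji}|s_i^2\Big),\qquad t=\max\{k\eta,\ \Phi_2(W)-\Phi_1(W)\}. \tag{8}$$
Note that $|W|_2^2\le k$, $|W|_1\le\beta k$, $\operatorname{tr}\Delta\le3\kappa k$, and $t\le k$. The regularizer $\Delta$ is larger on the rows that $W$ uses heavily, which will make these rows safe to round.

**Lemma 13.** For every constant $\varepsilon\in(0,1)$, the following holds if $K$ is large enough. For every $\Gamma$ of full rank and every $W$ as in (8), there is a matrix $\hat W$ with at most $\varepsilon t^2/\log^2k$ nonzero entries such that $|\hat W|_2^2\le20k$ and
$$|\Phi_a(\hat W)-\Phi_a(W)|\le\varepsilon t\qquad(a=0,1,2).$$

*Proof.* We process the nonzero entries of $W$ one at a time, keeping $\Delta$ fixed. Let $X$ be the current matrix, and let $\mu$ be the sum of the absolute values of the unprocessed entries. We stop when $\mu\le k^{-10}$. We also stop, and declare failure, as soon as $|\Phi_a(X)-\Phi_a(W)|>\varepsilon t/2$ for some $a$.

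*The effect of one entry.* Fix $a$, and let $E_a=\Gamma\Sigma_a(X)\Gamma^T$ and $b_i=\Gamma X_i$. Define
$$\ell_j=\Gamma_j^TE_a^{-1}\Gamma_j,\qquad h_i=1-b_i^TE_a^{-1}b_i,\qquad g_{ji}=\Gamma_j^TE_a^{-1}b_i .$$
These satisfy $0\le h_i\le1$ and $\sum_ig_{ji}^2\le\ell_j\le1/\kappa$. By the determinant formula for a rank-two update, adding $x$ to $X_{ji}$ changes $\Phi_a$ by
$$\log\big((1+xg_{ji})^2+x^2h_i\ell_j\big)=2xg_{ji}+O\big(x^2(g_{ji}^2+h_i\ell_j)\big), \tag{9}$$
provided that $|x|\le\eta/4$.

Let $M=\Gamma\Delta\Gamma^T$. Since $M\preceq E_1$, before failure we have
$$(\log2)\operatorname{tr}(E_1^{-1}M)\le\Phi_2(X)-\Phi_1(X)\le2t .$$
Also $E_a\succeq E_1/2$, and the diagonal matrix $\Sigma_a(X)-XX^T$ lies between $\Delta$ and $3\Delta$. Expanding $\operatorname{tr}(E_a^{-1}E_a)=k$ now gives
$$\sum_j\Delta_{jj}\ell_j\le\sum_ih_i\le3\sum_j\Delta_{jj}\ell_j\le Ct .$$
In particular, $\sum_{j,i}g_{ji}^2\le Ct/\kappa$. By the Cauchy–Schwarz inequality and (8),
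$$\sum_{j,i}|W_{ji}|\sqrt{h_i\ell_j}\le\Big(\sum_{j,i}|W^0_{ji}|h_i\Big)^{1/2}\Big(\sum_{j,i}|W^0_{ji}|s_i^2\ell_j\Big)^{1/2}\le\frac{C\beta t}{\eta}.$$

*One step.* Let $m=c_2\varepsilon t^2/\log^3k$ for a small constant $c_2$, and let $u=\mu/m$. Give each unprocessed entry the probability $|W_{ji}|/\mu$. By Markov's inequality and the last two bounds, there is an unprocessed entry $(j,i)$, of absolute value $w$, such that for all three values of $a$,
$$h_i\ell_j\le\frac{C\beta^2t^2}{\kappa\mu^2},\qquad g_{ji}^2\,\mathbf 1_{w<u}\le\frac{Ct}{\kappa m}.$$
If $w\ge u$, leave this entry unchanged. Otherwise raise its absolute value to $u$ with probability $w/u$, and set it to zero with the remaining probability.

The change $x$ has mean zero and satisfies $\mathbb Ex^2\le uw$. Moreover,
$$\frac{|x|}{\eta}\le\frac{\beta k}{m\eta}\le\frac{C\beta\log^3k}{\varepsilon k\eta^3}=o(1),$$
so (9) applies. Using $\mu\le\beta k$ and $t^3\ge k^2\log^4k$, we get
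$$\mathbb E\big[x^2(g_{ji}^2+h_i\ell_j)\big]\le C\,\frac w\mu\cdot\frac{\beta^2}{\kappa}\Big(\frac{k^2t}{m^2}+\frac{t^2}m\Big)\le C\,\frac w\mu\cdot\frac{\beta^2\log^3k}{\varepsilon^2\kappa}.$$

*All steps.* Each step decreases $\mu$ by $w$, so the ratios $w/\mu$ sum to at most $C\log k$. Since $\beta^2\le2k^{1-2\theta}$, the conditional expectations above sum to at most
$$\frac{C\beta^2\log^4k}{\varepsilon^2\eta^2}\le\frac{Ck\eta}{\varepsilon^2K}\le\frac{Ct}{\varepsilon^2K}.$$
Up to a constant factor, this bounds the expected total size of the error terms in (9). It also bounds the variance of the stopped martingale $\sum2xg_{ji}$. For large $K$, the inequalities of Markov and Chebyshev show that the process fails with probability at most $1/4$.

The expected number of processed entries that remain nonzero is at most $\mathbb E\sum w/u\le Cm\log k$. For small $c_2$, this number exceeds $\varepsilon t^2/\log^2k$ with probability at most $1/4$. The final matrix also satisfies $\mathbb E|X|_2^2\le k+\beta^2k^2/m\le2k$, so $|X|_2^2>20k$ with probability at most $1/10$.

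Choose an outcome that avoids all three bad events. Obtain $\hat W$ by setting the unprocessed entries to zero. This changes each $\Phi_a$ by $o(1)$, because $\mu\le k^{-10}$ and $\Sigma_a(X)\succeq I/k$. ∎

### 5.3 The distortion of a random subspace

**Theorem 14.** Fix $2<p<\infty$, and let $A\in\mathbb R^{2k\times k}$ be standard Gaussian. With probability $1-o(1)$ as $k\to\infty$, every basis of $A$ has distortion $\Omega(k^{4\theta/3}/\log^{2/3}k)$.

*Proof.* Assume the conclusions of Lemmas 2(b) and 11. Let $B$ be a basis with distortion $D$, scaled so that $|z|_p\le|Bz|_p\le D|z|_p$. Let $\nu_i=|B_i|_2$, and let $\nu$ be the mean of the $\nu_i$.

Each row of $B$ has $\ell_q$ norm at most $D$. Each column satisfies $|B_i|_q\ge n^{-1/p}|B_i|_1\ge ck^\theta\nu_i$. Computing $|B|_q^q$ by rows and by columns, and using convexity, gives
$$D\ge ck^\theta\nu. \tag{10}$$

The functionals $Bz\mapsto z_i$ have norm at most $1$. By the Hahn–Banach theorem there is a $W^0$ with $|W^0_i|_q\le1$ and $B^TW^0=I$. The rows of $B^T$ lie in the row space of $\Gamma$, so $B^T=(\Gamma W^0)^{-1}\Gamma$.

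Take $s_i^2=\nu_i/\nu$, and define $W,\Delta,t$ by (8). By concavity of $\log\det$,
$$\Phi_1(W)-\Phi_0(W)\le\kappa\operatorname{tr}\big(\Gamma^T(\Gamma WW^T\Gamma^T)^{-1}\Gamma\big)=\kappa\sum_i\frac{\nu_i^2}{s_i^2}=\kappa k\nu^2. \tag{11}$$

Let $\delta>0$ be a small constant and let $r=\lceil\delta t/\log k\rceil$. Since $k^{2/3}\le t\le k$, we have $k^{0.6}\le r\le k/2$. Apply Lemma 13 with $\varepsilon=\min\{\delta,c_1\delta^2\}$. The resulting $\hat W$ has at most $c_1r^2$ nonzero entries, so Lemma 11 applies to each $\Sigma_a(\hat W)$. Therefore
$$|\Phi_a(W)-\varphi_a(\hat W)|\le C\delta t\qquad(a=0,1,2),$$
where $C$ does not depend on $\delta$ or $K$. For small $\delta$, Lemma 12 now gives
$$\Phi_1(W)-\Phi_0(W)\ge\frac t{50}-C\delta t\ge\frac{k\eta}{100}.$$
Comparing this with (11), we obtain $\nu^2\ge1/(100\eta)$. By (10), $D\ge ck^\theta\eta^{-1/2}$, which is the claim. ∎

Appending zero rows extends the lower bound to every $n\ge2k$.

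## 6 Well-conditioned bases for $p\le2$

Following [5], a basis $U$ is *$(\alpha,\beta,p)$-well-conditioned* if $|U|_p\le\alpha$ and $|z|_q\le\beta|Uz|_p$ for all $z$. Auerbach's argument compares a basis of maximum volume with the bases obtained by changing one column. We compare it with all of its rank-one perturbations.

**Theorem 15.** Let $1\le p\le2$. Every $A\in\mathbb R^{n\times k}$ of full column rank has a $(k^{1/p},3,p)$-well-conditioned basis.

*Proof.* Let $U=AG_0$, where $G_0$ maximizes $|\det G|$ subject to $|AG|_p^p\le k$. By scaling, every $k\times k$ matrix $G$ satisfies
$$|\det G|\le\big(|UG|_p^p/k\big)^{k/p}.$$

Let $|Uz|_p=1$. Choose $a$ with $|a|_p=1$ and $a^Tz=|z|_q$, and put $G_\pm=I\pm za^T$. Then $\det G_\pm=1\pm|z|_q$. The scalar inequality $|x+y|^p+|x-y|^p\le2|x|^p+2|y|^p$, valid for $p\le2$, gives
$$|UG_+|_p^p+|UG_-|_p^p\le2(k+1).$$
By the inequality of arithmetic and geometric means,
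$$|z|_q^2-1\le|\det G_+\det G_-|\le(1+1/k)^{2k/p}\le e^2 .$$
Hence $|z|_q\le\sqrt{1+e^2}<3$. ∎

## 7 Conclusions

We studied how well a basis can preserve the $\ell_p$ norm. For fixed $2<p<\infty$ and $2k\le n\le k^{1+o(1)}$, the worst-case distortion is $k^{4\theta/3+o(1)}$, and one sparse sketch followed by a singular value decomposition attains it. For arbitrary $n$, the exponent lies between $4\theta/3$ and $2\theta/(1+\theta)$.

Three questions remain open here: closing this gap, constructing the bases of Theorems 6 and 15 in polynomial time, and determining the optimal distortion for $p<2$.
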